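# Zero-Error Covert Communication: Graph Capacity and the Number of Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be sent covertly over a discrete memoryless channel when the receiver may never err, and how much secret key this takes. We assume that the warden's transition probabilities are positive, that his innocent output distribution is not a mixture of the others, and that the divergence budget $\delta$ vanishes more slowly than $(\log n)^2/n$ in the blocklength $n$. In the main case, the receiver can confuse the innocent symbol with every other symbol. Zero-error codewords must then overlap, whereas covert codewords must usually be disjoint. First, we determine the throughput–key region of deterministic encoders. The square root law survives, with a graph capacity in place of the receiver's relative entropy. Second, we show that a key is always needed, although $O(\log(1/\delta))$ bits suffice against a weak enough warden. For two classes of channels, including all those with two non-innocent symbols, we find an explicit threshold $\theta\in(0,\infty]$. With about $\Delta/\delta$ keys, the number of messages is bounded if $\Delta<\theta$ and reaches $\exp\Theta(\sqrt{n\delta})$ if $\Delta>\theta$. We also find the optimal throughput when the receiver can distinguish some symbol from the innocent one.

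## I. Introduction

A transmitter who must escape the notice of a warden can send on the order of $\sqrt n$ bits in $n$ channel uses [1]. The optimal constant was found by Bloch [2] and by Wang, Wornell and Zheng [3]. Later work gave the tradeoff between message and key [4] and second-order terms [5], [6], and showed that a jammer can make a key of logarithmic length necessary [7]. All these results tolerate a positive probability of error. We know of no treatment of the square root law under Shannon's zero-error criterion [8].

This criterion separates the two architectures compared in [2]. In the first, a key of order $\sqrt n\log n$ selects the positions to be used, and the code placed there may be a zero-error code. In the second, independent low-weight codewords reduce the key to order $\sqrt n$, or remove it altogether. However, two such codewords usually have disjoint supports, and under the standing assumptions of [2] they can then produce the same output. Does zero error require the long key?

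We show that it does not. Under the assumptions of Section III, we obtain the following results.

- The throughput–key region is the one known for vanishing error, with the receiver's relative entropy replaced by the capacity of the confusability graph at a fixed composition [9] (Theorems 1 and 3).
- Keyless operation is impossible (Lemma 1). When the graph capacity exceeds the warden's relative entropy, a number of keys polynomial in $1/\delta$ suffices (Theorem 1).
- We bound the least value of $K\delta$, where $K$ is the number of keys, that permits unboundedly many messages (Theorems 2 and 4). The bounds coincide for two non-innocent symbols. They also coincide for perfect graphs when all non-innocent symbols look alike to the warden (Corollary 1).
- If the receiver can distinguish some symbol from the innocent one, an explicit keyless code attains the optimal throughput, of order $\sqrt{n\delta}\log n$ (Theorem 5).

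Our codes are trees, in which the symbols already decoded tell the receiver where to look next. The main technical problem is to prove that no other code manages with fewer keys. Single-letter bounds miss the constant, because correlations of every order contribute to it. We pass instead to a limiting distribution of overlaps between codewords, and apply a semidefinite bound to it.

Several ingredients come from earlier work. The frames resemble covert pulse-position modulation [10]. The likelihood ratio of a tree is a multiplicative cascade [11], and detection of a path in a tree is studied in [12]. Lemma 2 extends Hansel's filling argument [13]. The semidefinite bound is in the tradition of Lovász [14] and Delsarte [15], and the overlap identity (2) is standard for low-degree likelihood ratios [16]. The counting in Lemma 1 is familiar from lower bounds on revealment [17].

Sections II and III give the notation, the model and the tools. Section IV constructs the codes, and Section V proves the converses. Section VI contains applications and the questions left open.

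## II. Notation

Logarithms are natural. We write $\mathbb D$ for relative entropy and $\mathbb D_r$ for Rényi divergence of order $r$, with $\mathbb D_1=\mathbb D$. For a nonnegative vector or matrix, $|\cdot|$ is the sum of the entries. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. Implied constants never depend on $n$.

A function on a product space has *degree at most $k$* if it is a sum of functions of at most $k$ coordinates. We use the following consequence of hypercontractivity [18, Ch. 10]. If every atom of every factor of a product probability measure has mass at least $\mu>0$, then each $f$ of degree at most $k$ satisfies
$$\|f\|_q\le c(k,q,\mu)\,\|f\|_2\qquad(2<q<\infty).\tag{1}$$

## III. Zero-error covert communication over noisy channels

Alice's input alphabet is $\mathcal X=\{0\}\cup\mathcal A$. The symbol $0$ is innocent, and we call the others *pulses*. Input $x$ gives output distribution $P_x$ to Bob and $Q_x$ to the warden, Willie. Both channels are memoryless and all alphabets are finite.

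Write $x\perp x'$ if $P_x$ and $P_{x'}$ have disjoint supports. A set of words is *zero-error* if any two of them satisfy $x_i\perp x'_i$ at some position $i$. We assume the following.

- **(A1)** $Q_x(z)>0$ for all $x$ and $z$.
- **(A2)** $Q_0$ is not a mixture of $\{Q_a\}_{a\in\mathcal A}$.
- **(A3)** No pulse satisfies $a\perp0$, but some pair of pulses satisfies $a\perp b$.

The first part of (A3) follows from the assumption $P_a\ll P_0$ of [2], and we remove it in Section VI-C. If no two symbols are distinguishable, only one message can be sent.

An $(n,M,K,\delta)$ *code* assigns a word $\mathbf x_{ms}\in\mathcal X^n$ to each of $M$ messages $m$ and $K$ keys $s$. For each key, the $M$ words must be distinct and form a zero-error set. When message and key are independent and uniform, Willie's output distribution must satisfy $\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le\delta$.

We fix budgets $\delta_n\to0$ such that
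$$w_n\triangleq\sqrt{n\delta_n}\quad\text{satisfies}\quad w_n/\log n\to\infty.$$
A pair $(R,R_K)$ is *achievable* if there are $(n,M,K,\delta_n)$ codes with $\log M/w_n\to R$ and $\log K/w_n\to R_K$. By a diagonal argument, the achievable pairs form a closed set.

Let $\Lambda_x=Q_x/Q_0$, and let $\mathbb E_0$ denote expectation under the innocent distribution. For $a,b\in\mathcal A$ and $v\in\mathbb R_+^{\mathcal A}$, put
$$\chi_{ab}=\mathbb E_0[(\Lambda_a-1)(\Lambda_b-1)],\qquad \chi(v)=v^{\mathsf T}\chi v,\qquad D_r(v)=\sum_av_a\mathbb D_r(Q_a\|Q_0).$$
By (A1), $1+\chi_{ab}>0$. By (A2) and separation, there is a function $h$ with $\mathbb E_0h=0$, $\mathbb E_0h^2=1$ and $\xi_a\triangleq\mathbb E_{Q_a}h>0$ for all $a\in\mathcal A$. The Cauchy–Schwarz inequality gives $\xi\xi^{\mathsf T}\preceq\chi$.

### A. Necessity of a key

**Lemma 1.** *There is $c>0$, depending only on Willie's channel, such that every code with $M\ge2$ has $K\delta\ge c$.*

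*Proof.* Let $\widehat Q_i$ be the marginals of $\widehat Q^n$. The chain rule, convexity and Pinsker's inequality give
$$\delta\ge\sum_i\mathbb D(\widehat Q_i\|Q_0)\ge\sum_i\frac{(\mathbb E_{\widehat Q_i}h)^2}{2\|h\|_\infty^2}\ge c\sum_i\mathbb P(X_i\ne0)^2.$$
The last sum is the mean number of positions at which two independent codewords both have a pulse. They share a key with probability $1/K$, and (A3) then forces such a position. ∎

### B. Graph capacity at a fixed composition

The *composition* of a word is its vector of pulse counts. For $u\in\mathbb N^{\mathcal A}$, let $\mathsf M(u)$ be the largest size of a zero-error subset of $\mathcal A^{|u|}$ whose words all have composition $u$. Concatenation shows that $\mathsf M$ is supermultiplicative. Hence, for rational $v$, the limit
$$C(v)=\lim_{N\to\infty}\frac1N\log\mathsf M(Nv)$$
exists along those $N$ for which $Nv$ is integral. This is the homogeneous form of the capacity introduced in [9]. It extends continuously to $\mathbb R_+^{\mathcal A}$, because
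$$\mathsf M(u)\le\mathsf M(u+u')\le\binom{|u+u'|}{|u'|}|\mathcal A|^{|u'|}\,\mathsf M(u).$$
Its maximum over $|v|=1$ is Shannon's zero-error capacity for the alphabet $\mathcal A$. The next lemma shows that innocent symbols add nothing to it.

**Lemma 2.** *Let $(S,\mathbf X)$ take finitely many values, with rational probabilities. Suppose that, given any value of $S$, the support of $\mathbf X\in\mathcal X^n$ is zero-error. Then $\mathbb H(\mathbf X|S)\le C(v)$, where $v$ is the mean composition of $\mathbf X$.*

*Proof.* We may assume $v\ne0$. Take $N$ divisible enough, and fix a sequence $s_1,\dots,s_N$ whose type is the law of $S$. Concatenate $N$ words in every way that gives the joint type of $(S,\mathbf X)$. This yields a zero-error set of $\exp(N\mathbb H(\mathbf X|S)-o(N))$ words of composition $Nv$.

Let $t=n/|v|-1$. Overwrite the zeros of each word, in order, with any word of a largest zero-error set of composition $Ntv$. Words with different origins remain distinguishable, since by (A3) they were distinguished by two pulses. Words with the same origin are distinguished by their fillings. Therefore $\mathbb H(\mathbf X|S)+tC(v)\le(1+t)C(v)$. ∎

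### C. Technical digression: divergence and overlaps

The *overlap* of two words $\mathbf x,\mathbf x'$ is the matrix $\mathbf T$ with $T_{ab}=\#\{i:x_i=a,\ x_i'=b\}$ for $a,b\in\mathcal A$. For a matrix $A$, write
$$(1+A)^{\mathbf T}=\prod_{a,b}(1+A_{ab})^{T_{ab}}=\sum_{d\ge0}e_d(A,\mathbf T),$$
where $e_d$ is homogeneous of degree $d$ in $A$.

Give weights $\pi_j\ge0$ to words $\mathbf x_j$. For a set $I$ of positions and $\mathbf a\in\mathcal A^I$, let $\mu_I(\mathbf a)$ be the total weight of the words that equal $\mathbf a$ on $I$. Expanding the product gives
$$\sum_{j,j'}\pi_j\pi_{j'}\,e_d\big(A,\mathbf T(\mathbf x_j,\mathbf x_{j'})\big)=\sum_{|I|=d}\mu_I^{\mathsf T}A^{\otimes d}\mu_I.\tag{2}$$
Let $V_d(\pi)$ be this quantity for $A=\chi$. In the expansion
$$\sum_j\pi_j\prod_i\Lambda_{x_{j,i}}(z_i)=\sum_I\sum_{\mathbf a\in\mathcal A^I}\mu_I(\mathbf a)\prod_{i\in I}\big(\Lambda_{a_i}(z_i)-1\big),\tag{3}$$
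different sets $I$ contribute orthogonal terms under $Q_0^{\otimes n}$. Thus $V_d$ is the squared norm of the part with $|I|=d$.

The following lemmas compare these norms with the divergence. They are proved in Appendices A and B.

**Lemma 3.** *Let $\pi$ be a probability distribution with output distribution $\widehat Q$, and let $V=\sum_{d\ge1}V_d(\pi)$. For every $k\ge1$,*
$$\mathbb D(\widehat Q\|Q_0^{\otimes n})\le\tfrac12V+4\sum_{d>k}V_d+c_kV^{3/2}.$$

The reverse comparison can be spoiled by a few exceptional words. It holds once they are removed.

**Lemma 4.** *Fix $k$. Let $P$ be a distribution on a finite indexed family of words, with output divergence at most $\delta$. There are weights $0\le\pi_j\le P(j)$, of total mass $1-O(\delta)$, such that*
$$\sum_{d=1}^kV_d(\pi)\le(2+o(1))\,\delta .$$
*Both estimates hold as $\delta\to0$, uniformly in $n$ and $P$.*

## IV. Tree-based covert communication

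Fix a zero-error *base code* $\mathcal B\subset\mathcal A^k$, and use $L$ frames of $\ell$ positions each. A *placement* is an injection $\phi$ of the $k$ coordinates into a frame. Let $\mathbf c^\phi$ be the frame that carries $\mathbf c\in\mathcal B$ at these positions and zeros elsewhere. The scheme operates as follows.

1. Alice and Bob share a *root* $j$. In the simplest case it is the key.
2. Each *node* $(j,\mathbf c_1,\dots,\mathbf c_{t-1})$, with $1\le t\le L$, is assigned a public placement.
3. To send a *path* $(\mathbf c_1,\dots,\mathbf c_L)\in\mathcal B^L$, Alice transmits $\mathbf c_t^\phi$ in frame $t$, where $\phi$ is the placement of the current node.
4. Having decoded $t-1$ frames, Bob knows $\phi$, so he decodes $\mathbf c_t$ without error.

Every choice of placements gives zero error. We draw them independently and uniformly.

Suppose that all words of $\mathcal B$ have composition $u$. Let the root and the path be random, and suppose that each prefix of length $t$ has probability at most $a_t$ given the root. We allow Willie an additional observation $\mathbf Z'$, the channel output of a word of length $n'$ that depends only on the root. Let $Q'$ be its law, and let $\omega$ be the posterior probability of the true root given $\mathbf Z'$. Appendix C proves the following.

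**Lemma 5.** *Fix $\mathcal B$ and $\rho\in(0,1]$. Some choice of placements gives a total divergence of at most*
$$\mathbb D(Q'\|Q_0^{\otimes n'})+(1+o(1))\frac{L\chi(u)}{2\ell}+O(1)\,\mathbb E[\omega^\rho]\sum_{t=0}^{L-1}a_t^\rho\, b_\ell^{\,t}\tag{4}$$
*as $\ell\to\infty$, where $b_\ell\to e^{\rho D_{1+\rho}(u)}$.*

**Theorem 1.** *Assume (A1)–(A3). Let $\chi(v)<2$ and $0<R<C(v)$.*

*(a) If $R_K>\max\{0,D_1(v)-R\}$, then $(R,R_K)$ is achievable.*

*(b) If $D_{1+\rho}(v)<R$ for some $\rho\in(0,1]$, then for large $n$ there are $(n,M,K,\delta_n)$ codes with $\log M\ge Rw_n$ and $K=O(\delta_n^{-1/\rho})$.*

*Proof.* By continuity we may take $v$ rational. For large $N$ there is a base code of composition $u=Nv$ with $\log|\mathcal B|=NR'$, where $R'>R$ is as close to $R$ as we wish. Set $L=\lfloor w_n/N\rfloor$ and $\ell=\lfloor n/L\rfloor$, and leave the remaining positions innocent.

Let the root be the key and the path be the message. Then $\log M\sim R'w_n$, $\omega=1/K$ and $a_t=|\mathcal B|^{-t}$. The bound (4) becomes
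$$(1+o(1))\frac{\chi(v)}2\delta_n+O(K^{-\rho})\sum_{t<L}\eta^t,\qquad \eta=b_\ell|\mathcal B|^{-\rho}\to e^{\rho N(D_{1+\rho}(v)-R')}.$$

In case (b) the sum is bounded, so a large constant multiple of $\delta_n^{-1/\rho}$ keys suffices.

In case (a), take $K=\lceil e^{R_Kw_n}\rceil$, and take $\rho$ so small that $D_{1+\rho}(v)<R+R_K$. The second term is then $e^{-\Omega(w_n)}=o(\delta_n)$. Letting $R'\downarrow R$ completes the proof. ∎

*Remark.* In [2], Bob must also detect whether Alice transmits. By (A3), he cannot do so with zero error. He can, however, declare silence whenever some frame is compatible with no word of $\mathcal B$. He then never misses a transmission. Since $R<C(v)$, we may take $\mathcal B$ to be a proper subset of a zero-error set. An innocent frame then fails the test with a fixed positive probability, so false alarms have probability $e^{-\Omega(w_n)}$.

To reduce the number of keys further, we optimize the top of the tree separately. For a distribution $p$ on a zero-error set $\mathcal H\subset\mathcal A^k$, define
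$$\beta=\sum_{\mathbf c}p(\mathbf c)^2\prod_i(1+\chi_{c_ic_i}),\qquad\gamma=\sum_{\mathbf c\ne\mathbf c'}p(\mathbf c)p(\mathbf c')\prod_i(1+\chi_{c_ic_i'}).$$
Let
$$\overline\theta=\inf\ \frac12\Big(\frac{\gamma}{1-\beta}-1\Big),\tag{5}$$
where the infimum is over all $k$, $\mathcal H$ and $p$ with $\beta<1$. It is infinite if there are none.

**Theorem 2.** *Assume (A1)–(A3), and let $K\delta_n\to\Delta$ with $\overline\theta<\Delta<\infty$. There exist vectors $v$ with*
$$D_1(v)<C(v)\qquad\text{and}\qquad\chi(v)<2\big(1-\overline\theta/\Delta\big).$$
*For each such $v$, each $R<C(v)$ and all large $n$, there is an $(n,M,K,\delta_n)$ code with $\log M\ge Rw_n$.*

*Proof.* Take a rational $p$ with $\beta<1$, and let $v_0$ be its mean composition. Jensen's inequality gives $0>\log\beta\ge D_2(v_0)-\mathbb H(p)$. By Lemma 2, $D_1(v_0)\le D_2(v_0)<C(v_0)$, so a small multiple of $v_0$ qualifies.

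Now fix $v$ and $R$. We may assume that $v$ is rational and that $D_{1+\rho}(v)<R$ for some $\rho\in(0,1]$. Choose $\mathcal H$ and a rational $p$ whose value $\theta'$ in (5) satisfies $\chi(v)/2+\theta'/\Delta<1$.

*a) Construction.* The code consists of a *head* and a *body*. The head is a tree with base code $\mathcal H$, rooted at the key. It has $L_1=\lceil A\log K\rceil$ frames of length $\ell_1=\lfloor n/w_n\rfloor$, where $A$ is a large constant. Since $L_1=o(w_n)$, it occupies $n'=o(n)$ positions.

The message is a pair $(U,U')$. The part $U$ consists of $L_1$ uniform digits from a fixed alphabet. Each digit is mapped to a word with law $p$, and these words form the path of the head. The part $U'$ is uniform on $\mathcal B^{L_2}$, with $\mathcal B$ and $N$ as in Theorem 1 and $L_2=\lfloor w_n/N\rfloor$.

The body is a tree on the remaining positions, with base code $\mathcal B$. Its root is the key together with the path of the head. Its path is $U'$, followed by an injective encoding of $U$ in $O(L_1)$ words. Bob decodes the head and then the body.

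*b) Divergence of the head.* Let $\beta_\tau,\gamma_\tau$ be defined as $\beta,\gamma$, with $\tau\chi$ in place of $\chi$. Apply (2) to two independent choices of key and head path, and average over placements.

A frame in which the two are at different nodes contributes a factor $f=1+O(1/\ell_1)$. At a common node, staying together contributes $\beta_\tau$ and separating contributes $\gamma_\tau$. Hence
$$1+\mathbb E\sum_{d\ge1}\tau^dV_d=\Big(1-\frac1K\Big)f^{L_1}+\frac1K\Big(\sum_{t=1}^{L_1}\beta_\tau^{t-1}\gamma_\tau f^{L_1-t}+\beta_\tau^{L_1}\Big).$$
We have $L_1\to\infty$ and $L_1/\ell_1=o(\delta_n)$. Whenever $\beta_\tau<1$, it follows that
$$\mathbb E\sum_{d\ge1}\tau^dV_d=\frac1K\Big(\frac{\gamma_\tau}{1-\beta_\tau}-1\Big)+o(\delta_n).$$
Use this at $\tau=1$, and at a fixed $\tau>1$ with $\beta_\tau<1$. For each $\epsilon>0$, some placements then satisfy
$$\sum_{d\ge1}\big(\tfrac12+\epsilon\tau^d\big)V_d\le\frac{\theta'}K+O(\epsilon\delta_n)+o(\delta_n).$$
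Fix these placements. Lemma 3, with a cutoff $k$ such that $\epsilon\tau^k\ge4$, shows that $\mathbb D(Q'\|Q_0^{\otimes n'})$ obeys the same bound.

*c) Divergence of the body.* Let $y_j$ be the probability of the body's root $j$, multiplied by the likelihood ratio of its head word. Then
$$\mathbb E\omega=\mathbb E_0\frac{\sum_jy_j^2}{\sum_jy_j}\le\Big(\mathbb E_0\sum_jy_j^2\Big)^{1/2}\le\beta^{L_1/2}.$$
For large $A$, this gives $\mathbb E\omega^\rho\le K^{-2}$.

We may take $a_t=|\mathcal B|^{-\min\{t,L_2\}}$. The terms of the sum in (4) decay geometrically for $L_2$ steps, and then grow at most geometrically for $O(L_1)=o(L_2)$ steps. The sum is therefore bounded. The total divergence is at most
$$\Big(\frac{\theta'}\Delta+\frac{\chi(v)}2+O(\epsilon)+o(1)\Big)\delta_n,$$
which is below $\delta_n$ for small $\epsilon$ and large $n$. ∎

## V. Converse results

**Theorem 3.** *Assume (A1)–(A3). A pair $(R,R_K)$ of nonnegative numbers is achievable if and only if some $v\in\mathbb R_+^{\mathcal A}$ satisfies*
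$$\chi(v)\le2,\qquad R\le C(v),\qquad R+R_K\ge D_1(v).$$

*Proof.* Pairs with $R=0$ are achieved by staying silent. The other pairs in the region are limits of pairs covered by Theorem 1(a).

For the converse, let $w_nv_n$ be the mean composition of the transmitted word. By the chain rule and convexity,
$$\delta_n\ge n\,\mathbb D\Big(Q_0+\frac{w_n}n\sum_av_{n,a}(Q_a-Q_0)\,\Big\|\,Q_0\Big).$$
Pinsker's inequality, applied with $h$, shows that $v_n$ is bounded. A Taylor expansion then gives $\chi(v_n)\le2+o(1)$.

Lemma 2, with $S$ the key, gives $\log M\le w_nC(v_n)$. Moreover, as in [2],
$$\log MK\ge\mathbb I(\mathbf X;\mathbf Z)=w_nD_1(v_n)-\mathbb D(\widehat Q^n\|Q_0^{\otimes n}).$$
Any limit point of $v_n$ has the required properties. ∎

We turn to the number of keys. Call $\lambda\ge1$ *feasible* if some positive semidefinite matrix $\psi$ satisfies
$$|1+\psi_{ab}|\le1+\chi_{ab}\ \text{ for all }a,b,\qquad\lambda\,|1+\psi_{ab}|\le1+\chi_{ab}\ \text{ for }a\perp b.\tag{6}$$
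Let $\underline\theta$ be the supremum of $(\lambda-1)/2$ over feasible $\lambda$.

**Theorem 4.** *Assume (A1)–(A3). Every sequence of $(n,M,K,\delta)$ codes with $\delta\to0$ and $M\to\infty$ satisfies $\liminf K\delta\ge\underline\theta$.*

*Proof.* Pass to a subsequence on which $K\delta\to\Delta<\infty$, and fix $(\lambda,\psi)$ satisfying (6). We show that $2\Delta\ge\lambda-1$.

*a) Limiting overlap measures.* Apply Lemma 4 to the uniform distribution on message–key pairs, with $k=k_n\to\infty$ slowly enough. We obtain weights $\pi_j\le1/(MK)$, of total mass $1-o(1)$, with
$$K\sum_{d=1}^{k_n}V_d(\pi)\le2\Delta+o(1).$$
Give each ordered pair $(j,j')$ the mass $K\pi_j\pi_{j'}$. Let $\nu_n$ be the resulting measure on nonzero overlap matrices. Let $\sigma_n\le\nu_n$ be the part due to pairs with a common key.

The pairs with a common key have total mass $1-o(1)$. Those that also share the message have mass at most $1/M$. All the others have $T_{ab}\ge1$ for some $a\perp b$.

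By (2) and $\xi\xi^{\mathsf T}\preceq\chi$, every fixed $d\ge1$ satisfies
$$(\min_a\xi_a)^{2d}\int\binom{|\mathbf T|}d\,d\nu_n\le KV_d\le2\Delta+o(1).$$
So every moment of $\nu_n$ stays bounded. Along a further subsequence, $\nu_n$ and $\sigma_n$ converge with all their moments to finite measures $\nu\ge\sigma$. These have three properties.

- **(P1)** $\sigma$ is a probability measure, supported on matrices with $T_{ab}\ge1$ for some $a\perp b$.
- **(P2)** $\sum_{d\ge1}\int e_d(\chi,\mathbf T)\,d\nu\le2\Delta$.
- **(P3)** $\int e_d(\psi,\mathbf T)\,d\nu\ge0$ and $\int e_d(\psi,\mathbf T)\,d\sigma\ge0$ for all $d$.

Property (P3) follows from (2), applied to the whole code and to each key separately.

*b) Summing over degrees.* The entries of $\chi$ may be negative, so the exchange of sum and integral in (P2) needs an argument. Put
$$F(t,s)=\sum_{d\ge0}\int e_d(t\chi+s\xi\xi^{\mathsf T},\mathbf T)\,d\nu,\qquad G(t,s)=\int(1+t\chi+s\xi\xi^{\mathsf T})^{\mathbf T}d\nu.$$
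Tensor products of positive semidefinite matrices are positive semidefinite. By (2), $F$ is therefore a power series with nonnegative coefficients. For $t,s\ge0$ we have $t\chi+s\xi\xi^{\mathsf T}\preceq(t+s)\chi$, so (2) and (P2) show that $F$ converges for $|t|+|s|<1$. We claim that, for each $t\in[0,1)$,
$$G(t,s)=F(t,s)<\infty\qquad\text{for all }0\le s<1-t.\tag{7}$$

Choose $c\in(0,\frac12]$ with $c(|\chi_{ab}|+\xi_a\xi_b)\le\frac12\xi_a\xi_b$ for all $a,b$. Let $\Omega_t$ be the open complex polydisc of radius $c(1-t)$ about $(t,0)$. We use two observations.

First, if (7) holds at $t$, then $G$ is analytic on $\Omega_t$. Indeed, its integrand is dominated there by the integrand of $G(t,(1-t)/2)$.

Second, if $G=F$ near $(t,0)$, then (7) holds at $t$. Indeed, all $1+t\chi_{ab}$ are positive, so by Tonelli's theorem $G(t,\cdot)$ is given for $s\ge0$ by a power series with nonnegative coefficients. These must be the coefficients of $F(t,\cdot)$.

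At $t=0$, (7) holds by Tonelli's theorem. Hence $G$ is analytic on $\Omega_0$, and termwise differentiation gives $G=F$ there. Now suppose that $G=F$ on $\Omega_t$, and let $t\le t'<t+c(1-t)$. The second observation gives (7) at $t'$. The first observation and the identity theorem then give $G=F$ on $\Omega_{t'}$. Finitely many steps reach any point of $[0,1)$, which proves (7).

In particular,
$$\int\big[(1+t\chi)^{\mathbf T}-1\big]d\nu\le2\Delta\qquad(0\le t<1).\tag{8}$$

*c) Positivity.* For $t\in[0,1)$, (6) gives
$$|1+t\psi_{ab}|\le1-t+t|1+\psi_{ab}|\le1+t\chi_{ab}.\tag{9}$$
By (7) and the same domination as above, $z\mapsto\int(1+z\psi)^{\mathbf T}d\nu$ is analytic near every point of $[0,1)$. Its Taylor coefficients at $0$ are nonnegative, by (P3).

Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence $r$ is singular at $r$. Our series therefore has radius at least one, and the function is nondecreasing on $[0,1)$. The same holds for $\sigma$. Thus
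$$\int\big[(1+t\psi)^{\mathbf T}-1\big]d\nu\ge0,\qquad\int(1+t\psi)^{\mathbf T}d\sigma\ge1.\tag{10}$$

*d) Conclusion.* Let
$$\lambda_t=\min_{a\perp b}\frac{1+t\chi_{ab}}{1-t+t(1+\chi_{ab})/\lambda}\ge1.$$
By (9), the function $g=(1+t\chi)^{\mathbf T}-(1+t\psi)^{\mathbf T}$ is nonnegative. By (P1), (6) and (9), it is at least $(\lambda_t-1)(1+t\psi)^{\mathbf T}$ on the support of $\sigma$. Combining (8) and (10),
$$2\Delta\ge\int g\,d\nu\ge\int g\,d\sigma\ge\lambda_t-1.$$
Since $1+\chi_{ab}>0$, we have $\lambda_t\to\lambda$ as $t\uparrow1$. ∎

## VI. Extensions and applications

### A. Exact thresholds

Call Willie an *on–off warden* if $Q_a$ is the same for all pulses, and write $\chi_0$ for the common value of $\chi_{ab}$. By Theorem 3, the largest throughput against him is $\sqrt{2/\chi_0}$ times Shannon's zero-error capacity for $\mathcal A$. No general formula can therefore avoid graph capacity.

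**Corollary 1.** *Assume (A1)–(A3). In each of the following cases $\underline\theta=\overline\theta=\theta$, where $\theta=\infty$ if the denominator is not positive.*

*(i) There are two pulses, and*
$$\theta=\frac{\chi_{12}+\sqrt{\chi_{11}\chi_{22}}}{2\big(1-\sqrt{\chi_{11}\chi_{22}}\big)}.$$

*(ii) Willie is an on–off warden, the confusability graph on $\mathcal A$ is perfect with independence number $\alpha$, and*
$$\theta=\frac{\alpha\chi_0}{2(\alpha-1-\chi_0)}.$$

*In both cases, $M$ is bounded if $\limsup K\delta_n<\theta$. If $K\delta_n$ has a finite limit greater than $\theta$, the largest $\log M$ is $\Theta(\sqrt{n\delta_n})$.*

*Proof.* Theorems 2 and 4 imply $\underline\theta\le\overline\theta$, so it suffices to exhibit matching choices in (5) and (6).

In case (i), let $g=\sqrt{\chi_{11}\chi_{22}}$. Take $\psi_{aa}=\chi_{aa}$ and $\psi_{12}=-\min\{g,1\}$. If $g\ge1$, every $\lambda$ is feasible. Otherwise $\lambda=(1+\chi_{12})/(1-g)$ is feasible. The distribution $p\propto(\sqrt{\chi_{22}},\sqrt{\chi_{11}})$ on $\mathcal A$ matches this value, because
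$$1-\beta=2p_1p_2(1-g),\qquad\gamma=2p_1p_2(1+\chi_{12}).$$

In case (ii), partition $\mathcal A$ into $\alpha$ cliques. Take $\psi_{ab}=\chi_0$ within a clique, and $\psi_{ab}=-\min\{1,\chi_0/(\alpha-1)\}$ between cliques. This matrix is positive semidefinite. If $\chi_0\ge\alpha-1$, every $\lambda$ is feasible. Otherwise $\lambda=(\alpha-1)(1+\chi_0)/(\alpha-1-\chi_0)$ is feasible, and it equals $\gamma/(1-\beta)$ for the uniform distribution on a largest independent set.

The last two assertions follow from Theorems 2–4. ∎

For example, let $\mathcal X=\{-1,0,1\}$, and let Bob's noise be additive with values $\pm\frac12$. Let $Q_0=(0.6,0.4)$ and $Q_{\pm1}=(0.4,0.6)$. Then $\chi_0=1/6$, the largest throughput is $\sqrt{12n\delta_n}$ bits to first order, and the threshold lies at $1/(5\delta_n)$ keys.

### B. When $O(1/\delta)$ keys suffice

**Corollary 2.** *Assume (A1)–(A3). Some positive throughput is achievable with $K=O(1/\delta_n)$ if and only if*

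- *$\sum_a(1+\chi_{aa})^{-1}>1$, when the pulses are pairwise distinguishable;*
- *$1+\chi_0<\sqrt5$, when their confusability graph is the pentagon and Willie is an on–off warden.*

*Proof.* By Theorems 2 and 4, it suffices to show that $\overline\theta<\infty$ under the stated condition and $\underline\theta=\infty$ otherwise.

In the first case, $p_a\propto(1+\chi_{aa})^{-1}$ makes $\beta$ the reciprocal of the stated sum. If the sum is at most one, take $\psi_{aa}=\chi_{aa}$ and $\psi_{ab}=-1$ for $a\ne b$. This matrix is positive semidefinite by the Cauchy–Schwarz inequality.

For the pentagon, the uniform distribution on Shannon's five words of length two [8] has $\beta=(1+\chi_0)^2/5$. If $1+\chi_0\ge\sqrt5$, take $\psi_{ab}=(\sqrt5-1)\cos(2\pi(a-b)/5)$, which equals $-1$ for $a\perp b$. ∎

### C. Pulses distinguishable from the innocent symbol

**Theorem 5.** *Assume (A1) and (A2), and suppose that $\mathcal S=\{a:a\perp0\}$ is nonempty. The largest message size, over all key sizes, satisfies*
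$$\log M\sim w_n\log\frac n{w_n}\ \cdot\max_{v\ge0,\ \chi(v)\le2}\ \sum_{a\in\mathcal S}v_a,$$
*and this is attained with $K=1$.*

*Proof.* *a) Converse.* As in Theorem 3, $v_n$ is bounded and $\chi(v_n)\le2+o(1)$. Let $\mathbf X'$ be the codeword with all pulses outside $\mathcal S$ set to zero. Subadditivity and concavity of entropy give
$$\mathbb H(\mathbf X')\le w_n\log\frac n{w_n}\sum_{a\in\mathcal S}v_{n,a}+O(w_n).$$
Given $\mathbf X'$ and the key, the remaining pulses form a zero-error set over $\{0\}\cup(\mathcal A\setminus\mathcal S)$. The proof of Lemma 2 applies to this alphabet and bounds their conditional entropy by $O(w_n)$.

*b) Achievability.* Take a rational $v$ with $\chi(v)<2$ and positive mass on $\mathcal S$. Choose $N$ such that $u=Nv$ is integral and $\kappa=\sum_{a\in\mathcal S}u_a\ge2$. Fix a word $\mathbf c$ of composition $u$ and length $k=|u|$, indexed modulo $k$. Use $L=\lfloor w_n/N\rfloor$ frames, each with $k$ rows of $q$ positions, where $q$ is the largest prime at most $n/(kL)$.

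Each frame carries an independent uniform polynomial $f$ of degree less than $\kappa$ over $\mathbb F_q$. Let $f^*\in\{0,\dots,q-1\}$ be its coefficient of degree $\kappa-1$. Row $i$ has the pulse $c_{i+f^*}$ at position $f(i)$.

Distinct polynomials agree in fewer than $\kappa$ rows. Some pulse from $\mathcal S$ therefore faces a zero, and the code is zero-error.

The pair $(f(i),f^*)$ is uniform, so a frame has $V_1\sim\chi(u)/(kq)$. Two independent frames overlap in two or more positions with probability $O(q^{-2})$, so $\sum_{d\ge2}V_d=O(q^{-2})$. By Lemma 3, the total divergence is at most $(\chi(v)/2+o(1))\delta_n$. Finally, $\log M=L\kappa\log q$. Letting $v$ approach a maximizer completes the proof. ∎

### D. Open questions

We have not determined the threshold for general channels, where we only place it between $\underline\theta$ and $\overline\theta$. We also do not know whether the throughput factor $\sqrt{1-\overline\theta/\Delta}$ in Theorem 2 is necessary, or whether the exponent in Theorem 1(b) is optimal when $\overline\theta=\infty$.

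## Appendix A. Proof of Lemma 3

Write $\widehat Q/Q_0^{\otimes n}=1+y$. Split $y=y_1+y_2$, where $y_1$ collects the terms of (3) with $1\le|I|\le k$. For $y\ge-1$,
$$(1+y)\log(1+y)-y\le\tfrac12y^2+\min\{y^2,|y|^3\}\le\tfrac12y^2+8|y_1|^3+4y_2^2.$$
The second step follows by considering which of $|y_1|$ and $|y_2|$ is larger. Take $\mathbb E_0$ and apply (1) to $y_1$. ∎

## Appendix B. Proof of Lemma 4

Let $\mathbb E_j$ denote expectation when word $j$ is sent, and let $\widehat Q$ be the output distribution under $P$. By (3),
$$\Big(\sum_{d=1}^kV_d(\pi)\Big)^{1/2}=\max_f\sum_j\pi_j\mathbb E_jf,$$
where $f$ ranges over functions of degree at most $k$ with $\mathbb E_0f=0$ and $\mathbb E_0f^2\le1$. The objective is bilinear. The weights $0\le\pi\le P$ of mass at least $1-c\delta$ form a compact convex set. By the minimax theorem, it suffices to find suitable weights for each $f$ separately, with constants independent of $f$.

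We use the variational inequality
$$\mathbb E_{\widehat Q}\,g\le\delta+\log\mathbb E_0e^g.\tag{11}$$
Let $t=\delta^{-1/8}$. By (1) with $q=8$, the event $\{|f|>t\}$ has innocent probability $O(\delta)$. Applying (11) to its indicator shows that it also has $\widehat Q$-probability $O(\delta)$.

Call $j$ *bad* if $\mathbb E_jf^2>4t^2$. The output of each word is a product measure, so (1) applies to it. By the Paley–Zygmund inequality, a bad word produces $|f|>t$ with probability bounded away from zero. The bad indices therefore have $P$-mass $O(\delta)$. Set $\pi_j=0$ for these, and $\pi_j=P(j)$ for the others.

Let $\bar f$ be $f$ clipped to $[-t^2,t^2]$. If $j$ is not bad, (1) with $q=10$ gives
$$\mathbb E_j|f-\bar f|\le t^{-18}\,\mathbb E_j|f|^{10}=O(t^{-8})=O(\delta).$$
The same bound holds for $\mathbb E_0$. Consequently,
$$\sum_j\pi_j\mathbb E_jf\le\mathbb E_{\widehat Q}\bar f+O(\delta^{3/4}).$$

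Finally, apply (11) to $\epsilon\bar f$, with $\epsilon=\sqrt{2\delta}$:
$$\epsilon\,\mathbb E_{\widehat Q}\bar f\le\delta+O(\epsilon\delta)+\tfrac12\epsilon^2e^{\epsilon t^2}=(2+o(1))\delta.$$
Thus $\sum_j\pi_j\mathbb E_jf\le(1+o(1))\sqrt{2\delta}$. ∎

## Appendix C. Proof of Lemma 5

*a) One frame.* Let $\bar Q$ be the output distribution of $\mathbf c^\phi$ for a uniform placement $\phi$. It does not depend on $\mathbf c\in\mathcal B$. For this random frame, $V_1=\chi(u)/\ell$. Two independent placements share two or more positions with probability $O(\ell^{-2})$, so $\sum_{d\ge2}V_d=O(\ell^{-2})$. Lemma 3 gives
$$\mathbb D(\bar Q\|Q_0^{\otimes\ell})\le(1+o(1))\frac{\chi(u)}{2\ell}.$$

The ratio $\bar Q/Q_0^{\otimes\ell}$ tends to one in $L^2$, and by (A1) it lies between positive constants. Let $\iota(\mathbf c,\phi,\cdot)$ be the density of the output of $\mathbf c^\phi$ with respect to $\bar Q$. Then $\iota$ is bounded by a constant $c$, and its average over $\phi$ is one.

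When $\mathbf c^\phi$ is sent, the mean $b_\ell$ of $\iota^\rho$ does not depend on $\mathbf c$ or $\phi$. It converges to $\prod_i\mathbb E_0\Lambda_{c_i}^{1+\rho}=e^{\rho D_{1+\rho}(u)}$.

*b) The tree.* Let $\widehat Q$ be the law of all of Willie's observations for given placements. Its average over placements is $\widetilde Q=Q'\otimes\bar Q^{\otimes L}$. The mean total divergence is therefore
$$\mathbb D(Q'\|Q_0^{\otimes n'})+L\,\mathbb D(\bar Q\|Q_0^{\otimes\ell})+\mathbb E\,\mathbb D(\widehat Q\|\widetilde Q).$$
The last term is the expected logarithm of
$$\frac{\widehat Q}{\widetilde Q}=\sum_{j'}\mathbb P(j'|\mathbf Z')\sum_{\mathbf c_1',\dots,\mathbf c_L'}\mathbb P(\mathbf c_1',\dots,\mathbf c_L'|j')\prod_{t=1}^L\iota\big(\mathbf c_t',\phi_{j',\mathbf c'_{<t}},\mathbf Z_t\big).$$

We bound it by Jensen's inequality, as in [19] and [2]. Condition on the true root and path, on the placements along that path, and on the observations. The other placements remain independent and uniform, so their factors average to one. In particular, the wrong roots contribute at most one in total.

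Group the paths from the true root by the last node they share with the true path. If $\iota_t$ is the factor of the true path in frame $t$, the conditional mean of $\widehat Q/\widetilde Q$ is at most
$$1+c\,\omega\sum_{t=0}^{L-1}a_t\,\iota_1\cdots\iota_t .$$
Given the root, the path and the placements, the variables $\omega,\iota_1,\dots,\iota_L$ are independent. The inequality $\log(1+y)\le y^\rho/\rho$ and the subadditivity of $y^\rho$ now give the last term of (4). Some choice of placements does at least as well as the average. ∎
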